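# Worst-Case Decoder Error Probability of Nonlinear Rank Metric Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoder error probability of a maximum rank distance (MRD) code with error correction capability $t$ is known to be $O(q^{-t^2})$ when errors of equal rank are equally likely. We ask whether this assumption can be dropped. A linear code always miscorrects some errors, so we consider nonlinear codes, fix an *arbitrary* error, and average only over a uniformly chosen codeword. We show that the inverses of the invertible codewords of any linear MRD code of $n\times n$ matrices with minimum distance $3\le d\le n/21$ form a code with the same minimum distance. This code is within two bits of the Singleton bound, and its decoder error probability is $O(q^{-t^2})$ for every error. The construction extends to $m\times n$ matrices when $n$ divides $m$. If also $n\ge d^2+3$, it is optimal among codes of its size up to a factor of $12$. For $m\ge 2n$, under a mild condition on the cardinality, we show that the bound $O(q^{-t^2})$ can be met for every error by a code that is exactly MRD.

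## I. Introduction

Rank metric codes [1], [2] protect $m\times n$ arrays over $\mathrm{GF}(q)$ against errors of small rank, such as the crisscross errors of storage devices [3]. Those of largest cardinality are the maximum rank distance (MRD) codes. When the rank of the error exceeds the error correction capability $t$, a bounded distance decoder either declares a failure or returns a wrong codeword. The second outcome, a decoder error, is the more harmful because it goes unnoticed.

Following the analysis of Reed–Solomon codes in [4], Gadouleau and Yan [5] bounded the decoder error probability of linear MRD codes with $n\le m$ by $K_q^{-2}q^{-t^2}$, where $K_q=\prod_{i\ge1}(1-q^{-i})$. They assumed that errors of equal rank are equally likely, as an approximation of crisscross errors. In [6] they obtained the bound $K_q^{-2}q^{-t(m-n+t)}$ for any code, assuming only that errors with the same row space are equally likely. For linear codes some assumption of this kind is unavoidable, since an error equal to a nonzero codeword is miscorrected whatever was stored. However, the structural results in [5] cover nonlinear MRD codes too. This suggests a question: *can a nonlinear code of the same size and minimum distance satisfy these bounds for every error?*

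In this paper we make no assumption on the error except that it is independent of the stored codeword, which is uniformly distributed. This is the setting of robust codes [7] and of weak algebraic manipulation detection codes [8]. Field inversion is a standard source of such codes [7], and Hamming metric codes that combine robustness with error correction are given in [9], [10]. We know of no such study for the rank metric. The generic solution is to concatenate a robust code with a linear MRD code. By Lemma 1 below, this costs about $t(m-n+t)$ additional $q$-ary symbols if the bound of [6] is to be matched. Our results, for minimum distance $d\ge3$ and $k=n-d+1$, are as follows.

- We introduce the *inverse code* of a square linear MRD code. When $n\mid m$ and $n\ge21d$, this gives codes of $m\times n$ matrices with minimum distance $d$ that are less than $1.8$ bits from the Singleton bound. Inverses of Gabidulin codes can be decoded in polynomial time.

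- We prove that these codes have decoder error probability less than $10K_q^{-6}q^{-t^2}$ for *every* error. For $m=n$ and odd $d$, this is optimal up to an absolute constant. If also $n\ge d^2+3$, the bounds of [5] and [6] quoted above hold for every error with their original constants.

- If $m\ge2n$ and $(m-n)k\ge t^2+\log_q(mn\ln q+2)$, we prove that some MRD code has decoder error probability less than $27q^{-t^2}$ for every error.

Section II recalls the facts we need and defines the worst-case decoder error probability. Section III introduces inverse codes and studies the differences of their codewords. The bounds on the decoder error probability are derived in Section IV and evaluated in Section V.

## II. Preliminaries

### A. Rank metric

The rank distance between $x,y\in\mathrm{GF}(q)^{m\times n}$, $n\le m$, is $\mathrm{rk}(x-y)$. Throughout, $d\ge3$ is the minimum distance, and
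$$t=\lfloor (d-1)/2\rfloor,\qquad r=d-1,\qquad k=n-r .$$
Note that $K_q^{-1}\le K_2^{-1}<3.463$, so that $K_q^{-2}<12$.

For $h\le s$, more than $K_qq^{hs}$ of the $h\times s$ matrices have rank $h$. The number ${s\brack h}$ of $h$-dimensional subspaces of $\mathrm{GF}(q)^s$ is at most $q^{hs}/|\mathrm{GL}_h(q)|<K_q^{-1}q^{h(s-h)}$. Hence
$$\sum_{h=0}^s{s\brack h}q^{-hs}\le\sum_{h\ge0}\frac1{|\mathrm{GL}_h(2)|}<2.18. \tag{1}$$
The number $V_t$ of $m\times n$ matrices of rank at most $t$ satisfies
$$K_qq^{t(m+n-t)}<V_t\le{n\brack t}q^{mt}<K_q^{-1}q^{t(m+n-t)}. \tag{2}$$

We fix a nontrivial additive character $\chi$ of $\mathrm{GF}(q)$ and write $\psi(M)=\chi(\mathrm{tr}\,M)$ for square $M$. The mean of $\psi(MY)$ over all $Y$ is $1$ if $M=0$, and $0$ otherwise.

### B. The Singleton bound and duality

Let $a\le b$. The Singleton bound states that a code of $a\times b$ (or $b\times a$) matrices with minimum distance greater than $s$ has at most $q^{b\max(a-s,0)}$ codewords. A code in $\mathrm{GF}(q)^{m\times n}$ with minimum distance $d$ is MRD if it has $q^{mk}$ codewords. Linear MRD codes exist for all $d\le n\le m$ [1], [2]. Here linear means linear over the field containing the matrix entries.

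If $G$ is a linear MRD code of $n\times n$ matrices, its dual $G^\perp=\{\alpha:\mathrm{tr}(\alpha f)=0\ \forall f\in G\}$ has $q^{nr}$ codewords and minimum distance $k+1$ [1]. The indicator function of $G$ is
$$\mathbf 1[f\in G]=q^{-nr}\sum_{\alpha\in G^\perp}\psi(\alpha f). \tag{3}$$

We also use [6, Proposition 1]. For any code in $\mathrm{GF}(q)^{m\times n}$ and any stored codeword, if the error is uniform among the matrices with a given row space, the probability of a decoder error is less than
$$K_q^{-2}q^{-t(m-n+t)}. \tag{4}$$

### C. Worst-case decoder error probability

**Definition 1.** For a code $C$ and a matrix $e$, let $P_E(C;e)$ be the fraction of codewords $x$ such that $\mathrm{rk}(x+e-x')\le t$ for some codeword $x'\ne x$. The *worst-case decoder error probability* of $C$ is $P_E^*(C)=\max_eP_E(C;e)$.

Thus $P_E^*(C)$ bounds the decoder error probability of a uniformly chosen codeword for every additive error that is independent of it.

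**Lemma 1.** Every code $C\subseteq\mathrm{GF}(q)^{m\times n}$ satisfies $P_E^*(C)\ge(|C|-1)V_tq^{-mn}$. If $C$ is contained in a linear code with $q^{mk}$ codewords, then $P_E^*(C)\ge(|C|-1)/(q^{mk}-1)$.

*Proof.* The balls of radius $t$ around the codewords are disjoint, so the first bound is the average of $P_E(C;e)$ over all $e$. For the second, average over the nonzero words $e$ of the linear code. For each $x$, exactly $|C|-1$ of them satisfy $x+e\in C$. ∎

## III. Properties of Inverse MRD Codes

In this section, $G$ is a linear MRD code in $\mathrm{GF}(q)^{n\times n}$ with minimum distance $d$, and $K=K_q$.

### A. Inverse codes

**Definition 2 (Inverse code).** The inverse code of $G$ is $C=\{f^{-1}:f\in G,\ \det f\ne0\}$.

It is classical in the geometry of matrices that inversion preserves rank distances, because $f^{-1}-f'^{-1}=f^{-1}(f'-f)f'^{-1}$.

**Proposition 1.** If $n\ge21d$, then $|C|-1>Kq^{nk}$ and $C$ has minimum distance $d$.

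*Proof.* A given $j$-dimensional subspace is annihilated by exactly $q^{nk-n\min(j,k)}$ codewords of $G$ [1]. Möbius inversion on the lattice of subspaces gives
$$|C|q^{-nk}=\sum_{j=0}^n(-1)^jq^{\binom j2}{n\brack j}q^{-n\min(j,k)}.$$
With $j$ in place of $\min(j,k)$, the sum equals $\prod_{i=1}^n(1-q^{-i})$ by the $q$-binomial theorem. This product exceeds $K+q^{-n-3}$. The two sums differ by at most
$$q^{-nk}\prod_{i=0}^{n-1}(1+q^i)\le q^{n(n+1)/2-nk}\le q^{-2n}.$$
Since $q^{-2n}+q^{-nk}<q^{-n-3}$, the first claim follows. The minimum distance is at least $d$, and the Singleton bound forbids $d+1$. ∎

For a received matrix $y$, we have $\mathrm{rk}(y-f^{-1})=\mathrm{rk}(fy-I)$. This is half the subspace distance between the column spaces of $\binom{y}{I}$ and $\binom{I}{f}$. When $G$ is a Gabidulin code, the algorithm of [11] recovers $f$ in polynomial time whenever that subspace distance is less than $d$. Hence it decodes $C$ up to rank $t$, even if $y$ is singular.

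The next lemma is a two-sided form of the basic combinatorial property in [5].

**Lemma 2.** Let $R$ be $n\times u$ and $L$ be $u\times n$, both of rank $u$, with $2u\le k$. If $f$ is uniform on $G$, then $(fR,Lf)$ is uniform on the pairs $(A,B)$ with $LA=BR$.

*Proof.* A change of bases shows that $f\mapsto(fR,Lf)$ maps $\mathrm{GF}(q)^{n\times n}$ onto this space of pairs. Any linear functional of $(fR,Lf)$ has the form $\mathrm{tr}((RM_1+M_2L)f)$. If it vanishes on $G$, then $RM_1+M_2L$ is a word of $G^\perp$ of rank at most $2u\le k$, and so is zero. Hence $G$ is also mapped onto the whole space. ∎

### B. Differences of codewords

We now count the codewords $x\in C$ with $x+z\in C$, where $z$ has rank $v\ge d$. Replacing $C$ by $aCb$ with $a,b$ invertible replaces $G$ by the MRD code $b^{-1}Ga^{-1}$. We may thus assume $z=\mathrm{diag}(I_v,0)$.

Let $\Omega$ be the set of matrices $f$ for which $I+zf$ is invertible, and put $f^*=-f(I+zf)^{-1}$. Since $I+zf^*=(I+zf)^{-1}$, the map $f\mapsto f^*$ is an involution of $\Omega$. In blocks of sizes $v$ and $n-v$,
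$$f=\begin{pmatrix}N-I&B\\A&D\end{pmatrix},\qquad f^*=\begin{pmatrix}N^{-1}-I&-N^{-1}B\\-AN^{-1}&AN^{-1}B-D\end{pmatrix},$$
where $N\in\mathrm{GL}_v(q)$ and $A,B,D$ are arbitrary. For $\alpha,\beta\in G^\perp$, with blocks $\alpha_{ij}$ and $\beta_{ij}$, define
$$S(\alpha,\beta)=\mathbb E_{f\in\Omega}\,\psi(\alpha f+\beta f^*)=S(\beta,\alpha).$$
For $v=n$, these are normalized matrix Kloosterman sums up to a phase, and sharp estimates are given by Erdélyi and Tóth [12]. We need bounds for all $v$ with absolute constants. We derive them directly, borrowing from [12] the idea of averaging over a unipotent subgroup.

**Lemma 3.** Let $v<n$. Then $S(\alpha,\beta)=0$ unless $\alpha_{22}=\beta_{22}$, and
$$\sum_{\alpha\in G^\perp\setminus\{0\}}\max_\beta|S(\alpha,\beta)|<8q^{nr-v(n-v)}.$$

*Proof.* The average over $D$ vanishes unless $\alpha_{22}=\beta_{22}$. In that case, the average over $B$ vanishes unless $\alpha_{21}N+\alpha_{22}A=\beta_{21}$. Suppose $(\alpha_{21}\ \alpha_{22})$ has rank $n-v-i$. The last equation has probability at most $q^{-v(n-v-i)}$ when $N$ is unrestricted. Hence $|S(\alpha,\beta)|\le K^{-1}q^{-v(n-v-i)}$.

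By the Singleton bound, at most $q^{n(r-i)}$ nonzero words of $G^\perp$ satisfy a given $i$-dimensional space of linear relations among their last $n-v$ rows. The sum is therefore at most
$$K^{-1}\sum_i{n-v\brack i}q^{n(r-i)-v(n-v-i)}=K^{-1}q^{nr-v(n-v)}\sum_i{n-v\brack i}q^{-i(n-v)}.$$
We conclude by (1) and $2.18K^{-1}<8$. ∎

**Lemma 4.** If $v\ge2r$ and $(\alpha,\beta)\ne(0,0)$, then $|S(\alpha,\beta)|<8q^{1/2-v^2/8}$.

*Proof.* By symmetry, assume $\alpha\neq0$. The matrix $\hat\alpha$ formed by its first $v$ columns has rank at least $v-r+1$. Let $j$ be an integer nearest to $v/4$ and let $l=v-2j$, so that $jl\ge v^2/8-1/2$. Choose a $v\times j$ matrix $W$ with $\mathrm{rk}(\hat\alpha W)=j$, and an $l\times v$ matrix $\Pi$ of rank $l$ with $\Pi W=0$.

For any $j\times l$ matrix $\nu$, the matrix $g=I+W\nu\Pi$ has inverse $I-W\nu\Pi$. The substitution $(N,B)\mapsto(gN,gB)$ permutes $\Omega$ and fixes $N^{-1}B$. It multiplies $\psi(\alpha f+\beta f^*)$ by $\psi(\nu\Xi)$, where
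$$\Xi=\Pi\,(N\ B)\,\hat\alpha W-\Pi(\beta_{11}-\beta_{12}A)Y,\qquad Y=N^{-1}W.$$
Averaging over $\nu$ gives $|S(\alpha,\beta)|\le\Pr[\Xi=0]$.

Condition on $A$ and $Y$, which fixes the second term of $\Xi$, and let $\tilde Y=\binom Y0$. Among the matrices $N$ with $NY=W$, a proportion greater than $K$ is invertible. At the cost of a factor $K^{-1}$, we may thus drop the invertibility of $N$. Then $\Pi(N\ B)$ is uniform among the $l\times n$ matrices that annihilate $\tilde Y$. Hence the conditional probability of $\Xi=0$ is at most $K^{-1}q^{-l(j-\delta)}$, where $\delta$ is the dimension of the intersection of the column spaces of $\tilde Y$ and $\hat\alpha W$.

The column space of $Y$ is a uniform $j$-dimensional subspace of $\mathrm{GF}(q)^v$. It contains a given $i$-dimensional subspace with probability at most $q^{-i(v-j)}$, so $\Pr[\delta\ge i]\le{j\brack i}q^{-i(v-j)}$. Since $v-j-l=j$, (1) gives $\mathbb E\,q^{l\delta}<2.18$. Therefore $|S(\alpha,\beta)|<8q^{-jl}$. ∎

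**Proposition 2.** Let $n\ge21d$ and $z\ne0$. If $\mathrm{rk}(z)\ge2d$ or $n\ge d^2+3$, then at most $q^{n(n-2r)}$ codewords $x\in C$ satisfy $x+z\in C$.

*Proof.* There are none if $v=\mathrm{rk}(z)<d$, so let $v\ge d$. If $f^{-1}$ and $f^{-1}+z$ are in $C$, then $f\in\Omega\cap G$ and $f^*=-(f^{-1}+z)^{-1}\in G$. By (3), the number of such $f$ is at most
$$|\Omega|q^{-2nr}(1+\epsilon),\qquad \epsilon=\sum_{(\alpha,\beta)\ne(0,0)}|S(\alpha,\beta)|.$$
We have $|\Omega|\le(1-q^{-1})q^{n^2}$ and $(1-q^{-1})(1+8q^{-3})\le1$. It thus suffices to show that $\epsilon\le8q^{-3}$. Note that $8n^2/81\ge2nr+2n$.

First suppose $v\le k/2$. If $\alpha_{22}=\beta_{22}$, then $\mathrm{rk}(\alpha-\beta)\le2v\le k$, and so $\alpha=\beta$. Lemma 3 gives $\epsilon<8q^{nr-v(n-v)}$. The exponent is at most $d^2-n$ for $v\ge d$, and at most $-n$ for $v\ge2d$.

Next suppose $k/2<v\le8n/9$, so that $v(n-v)\ge8n^2/81$. By Lemma 3 and symmetry, $\epsilon<16q^{2nr-v(n-v)}\le16q^{-2n}$.

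Finally, if $v>8n/9$, Lemma 4 gives $\epsilon<8q^{2nr+1/2-8n^2/81}\le8q^{1/2-2n}$. ∎

## IV. Decoder Error Probability in Case of Arbitrary Errors

### A. Inverse codes

When $n$ is small compared with $d^2$, Proposition 2 does not cover differences of low rank. We treat errors of low rank by a different argument, which averages over the whole decoding ball.

**Proposition 3.** Let $C$ be the inverse code of $G$ as in Section III, with $n\ge21d$. If $e$ has rank $u<2d+t$, then $P_E(C;e)<10K^{-6}q^{-t^2}$.

*Proof.* We may assume $u>t$. Put $w=u+t$, and note that $2u\le k$ and $2u+w\le n$. Write $e=RL$ with $R,L$ as in Lemma 2.

*Step 1: removing the inversion.* Suppose $f^{-1}+e$ is decoded to $f'^{-1}$, where $c=f'-f\in G\setminus\{0\}$. Then
$$f'(f^{-1}+e-f'^{-1})f=c+(f'R)(Lf)$$
has rank at most $t$. Fix $c$ and let $f$ be uniform on $G$. By Lemma 2, $(f'R,Lf)$ is distributed as a uniform pair $(A,B)$ conditioned on $LA-BR=LcR$, an event of probability $q^{-u^2}$.

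A matrix of rank at most $t$ can be written in at least $|\mathrm{GL}_t(q)|>Kq^{t^2}$ ways as $-A'B'$, with $A'$ of size $n\times t$ and $B'$ of size $t\times n$. Put $U=(A\ A')$ and $V=\binom B{B'}$, so that $c=-UV$. With $J=\binom{I_u}0$ of size $w\times u$, the condition $LA-BR=LcR$ becomes $(J^T-LU)(J+VR)=I$. Summing over $c$ and using Proposition 1, we get
$$P_E(C;e)\le K^{-2}q^{2nt-t^2+u^2}\Pr\big[UV\in G\setminus\{0\},\ (J^T-LU)(J+VR)=I\big],$$
where $U$ and $V$ are independent and uniform.

Replace $(U,V)$ by $(Ug,g^{-1}V)$, with $g$ uniform on $\mathrm{GL}_w(q)$. The equation becomes $(Z-LU)(X+VR)=I$, where $(Z,X)=(J^Tg^{-1},gJ)$ is uniform among the pairs with $ZX=I$. From now on, let $Z$ and $X$ be independent and uniform instead, of sizes $u\times w$ and $w\times u$. The event $ZX=I$ has probability between $Kq^{-u^2}$ and $q^{-u^2}$. Define
$$\mathcal A=\{ZX=I,\ (Z-LU)(X+VR)=I\},\qquad \Delta=q^{nr}\,\mathbf 1[UV\in G\setminus\{0\}]-1.$$
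The pair $(Z-LU,X+VR)$ is uniform and independent of $(Z,X)$, so $\Pr[\mathcal A]\le q^{-2u^2}$. Consequently,
$$P_E(C;e)\le K^{-3}q^{-t^2-n(r-2t)}\big(1+q^{2u^2}\,\mathbb E[\Delta\mathbf 1_{\mathcal A}]\big). \tag{5}$$
Detecting the two equations by characters gives $q^{2u^2}\mathbb E[\Delta\mathbf 1_{\mathcal A}]=\sum_{\Sigma,\Theta}T(\Sigma,\Theta)$. Here $\Sigma,\Theta$ range over the $u\times u$ matrices and
$$T(\Sigma,\Theta)=\mathbb E\big[\Delta\,\psi\big(\Sigma(ZX-I)+\Theta ZVR-\Theta LU(X+VR)\big)\big].$$
Averaging over $Z$ and $U$ first, we obtain
$$|T(\Sigma,\Theta)|\le\mathbb E_{V,X}\Big[\mathbf 1[X\Sigma+VR\Theta=0]\ \big|\hat\Delta_V((X+VR)\Theta)\big|\Big], \tag{6}$$
where $\hat\Delta_V(\Psi)=\mathbb E_U[\Delta\,\psi(-\Psi LU)]$.

*Step 2: an average bound on $\hat\Delta_V$.* Let $s=\mathrm{rk}(V)-r$. We claim that for every $w\times u$ matrix $\Psi$,
$$\mathbb E_{g\in\mathrm{GL}_u(q)}|\hat\Delta_V(\Psi g)|\le2K^{-1}q^{-us}. \tag{7}$$
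If $s\le0$, then $\Delta=-1$ for all $U$ and (7) is clear. Let $s\ge1$. By (3),
$$\Delta=\sum_{\beta\in G^\perp\setminus\{0\}}\psi(V\beta U)-q^{nr}\mathbf 1[UV=0],$$
and hence
$$|\hat\Delta_V(\Psi)|\le\#\{\beta\in G^\perp\setminus\{0\}:V\beta=\Psi L\}+q^{-ns}.$$
Every nonzero $\beta\in G^\perp$ satisfies $\mathrm{rk}(V\beta)\ge\mathrm{rk}(V)+k+1-n=s+1$. Thus $\beta\mapsto V\beta$ is injective, and $\mathcal D=\{\Psi:\Psi L\in VG^\perp\}$ is a linear code whose nonzero words have rank greater than $s$. The count above is the indicator of $\mathcal D\setminus\{0\}$.

If $\Psi$ has rank $h$, then $\Psi g$ is uniform on the more than $Kq^{uh}$ matrices with the same column space. By the Singleton bound, at most $q^{u(h-s)}$ of them lie in $\mathcal D\setminus\{0\}$. The left side of (7) is therefore at most $K^{-1}q^{-us}+q^{-ns}$, which proves the claim.

*Step 3: summation.* Let $\rho_1=\mathrm{rk}(\Sigma\ \Theta)$ and $\rho_2=\mathrm{rk}\binom\Sigma\Theta$. The event in (6) has probability $q^{-w\rho_2}$. It depends only on $X$ and $VR$, and is unchanged when $(\Sigma,\Theta)$ is replaced by $(\Sigma g,\Theta g)$.

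Given $X$ and $VR$, the probability that $\mathrm{rk}(V)\le w-i$ is at most ${w\brack i}q^{-i(n-u)}$. Since $n-2u\ge w$, (1) shows that the conditional mean of $q^{u(w-\mathrm{rk}(V))}$ is less than $2.18$. By (6) and (7),
$$\mathbb E_g|T(\Sigma g,\Theta g)|\le4.36K^{-1}q^{u(r-w)-w\rho_2}.$$
The definition of $T$ is unchanged when $(G,L,R,U,V,Z,X,\Sigma,\Theta)$ is replaced by $(G^T,R^T,L^T,-V^T,-U^T,X^T,Z^T,\Sigma^T,\Theta^T)$. Hence $\mathbb E_g|T(g\Sigma,g\Theta)|$ satisfies the same bound with $\rho_1$ in place of $\rho_2$.

Both actions of $g$ preserve $\rho_1$ and $\rho_2$, so in each class $(\rho_1,\rho_2)$ we may use the better bound. If $\max(\rho_1,\rho_2)=\rho$, the columns of $\Sigma$ and $\Theta$ lie in a common $\rho$-dimensional space, and so do their rows. There are at most ${u\brack\rho}^2q^{2\rho^2}\le K^{-2}q^{2u\rho}$ such pairs. Since $2u-w=u-t\ge1$,
$$\sum_{\Sigma,\Theta}|T(\Sigma,\Theta)|\le4.36K^{-3}q^{u(r-w)}\sum_{\rho=0}^uq^{\rho(u-t)}<9K^{-3}q^{u(r-2t)}.$$
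Substituting in (5), and using $r\ge2t$ and $u\le n$, completes the proof. ∎

Now let $m=\ell n$ and $Q=q^\ell$. Expanding each entry into a column of length $\ell$ identifies $\mathrm{GF}(Q)^{n\times n}$ with $\mathrm{GF}(q)^{m\times n}$. The rank over $\mathrm{GF}(q)$ of a matrix is at least its rank over $\mathrm{GF}(Q)$. A bounded distance decoder over $\mathrm{GF}(q)$ is therefore obtained by decoding over $\mathrm{GF}(Q)$ and checking the rank of the resulting error.

**Proposition 4.** Let $n\ge21d$. Let $C\subseteq\mathrm{GF}(q)^{m\times n}$ be the inverse code of any linear MRD code in $\mathrm{GF}(Q)^{n\times n}$ with minimum distance $d$. Then $C$ has minimum distance $d$, $|C|-1>K_qq^{mk}$, and
$$P_E^*(C)<10K_q^{-6}q^{-t^2m/n}. \tag{8}$$
Suppose further that $n\ge d^2+3$. For any matrix $e$ and any nonempty set $\mathcal B$ of matrices, the fraction of codewords $x$ such that $x+e\in x'+\mathcal B$ for some codeword $x'\ne x$ is less than
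$$K_q^{-1}|\mathcal B|q^{-mr}. \tag{9}$$
In particular,
$$P_E^*(C)<K_q^{-1}V_tq^{-mr}<K_q^{-2}q^{-t(m-n+t)}. \tag{10}$$

*Proof.* We apply the previous results over $\mathrm{GF}(Q)$, noting that $K_Q\ge K_q$. The parameters of $C$ follow from Proposition 1 and the Singleton bound.

Each $b\in\mathcal B$ contributes the codewords $x$ with $x+z\in C$, where $z=e-b\ne0$. Whenever Proposition 2 applies to $z$, these form a fraction less than $K_q^{-1}Q^{-nr}=K_q^{-1}q^{-mr}$ of $C$. This proves (9). Taking $\mathcal B$ to be the ball of radius $t$ and using (2) gives (10).

For (8), it suffices to consider the decoder over $\mathrm{GF}(Q)$, which errs whenever the decoder over $\mathrm{GF}(q)$ does. If $e$ has rank less than $2d+t$ over $\mathrm{GF}(Q)$, Proposition 3 applies. Otherwise, every $e-b$ with $b$ of rank at most $t$ has rank at least $2d$. Proposition 2 and (2) then give $P_E(C;e)<K_q^{-2}Q^{t(2n-t)-nr}\le K_q^{-2}Q^{-t^2}$. ∎

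Bound (9) covers other decoders as well. Taking $\mathcal B=\{0\}$ bounds the probability of an undetected error, and taking $\mathcal B$ to be the crisscross patterns of a given weight bounds the error probability of a crisscross decoder.

**Corollary 1.** Any code with the same size and minimum distance as $C$ has worst-case decoder error probability greater than $K_qV_tq^{-mr}$. Hence the first bound in (10) is optimal up to a factor $K_q^{-2}<12$. For $m=n$ and $d=2t+1$, (8) is optimal up to an absolute constant.

*Proof.* Combine Lemma 1 with $|C|-1>K_qq^{mk}$. For $m=n$ and $r=2t$, (2) shows that the lower bound exceeds $K_q^2q^{-t^2}$. ∎

### B. MRD codes

Inverse codes fall slightly short of the Singleton bound. When $m\ge2n$ the bound can be met exactly. We use the switched product construction of Shi, Krotov, and Özbudak [13, Theorem 4.3], with components chosen at random.

**Proposition 5.** Let $m=m_1+m_2$ with $m_1,m_2\ge n\ge d$. There is an MRD code $C\subseteq\mathrm{GF}(q)^{m\times n}$ with minimum distance $d$ such that
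$$P_E^*(C)\le2p+3\lambda q^{-m_1k},$$
where $p=K_q^{-2}q^{-t(m_2-n+t)}$ and $\lambda=mn\ln q+2$.

*Proof.* Let $C_i$ be a linear MRD code in $\mathrm{GF}(q)^{m_i\times n}$ with minimum distance $d$. For each $x\in C_1$, choose $M_x\in\mathrm{GL}_{m_2}(q)$ and $s_x\in\mathrm{GF}(q)^{m_2\times n}$ uniformly and independently, and let
$$C=\left\{\binom{x}{M_xy+s_x}:x\in C_1,\ y\in C_2\right\}.$$
Two codewords differ in rank at least $d$ in the top block or, if their top blocks agree, in the bottom block. Since $|C|=q^{mk}$, the code is MRD.

Fix $e=\binom{e_1}{e_2}$. No decoder error occurs unless $e_1$ is within distance $t$ of some $\delta\in C_1$. This $\delta$ is unique, and the top block of the decoder output is $x+\delta$. Let $p_x$ be the fraction of $y\in C_2$ for which some $y'\in C_2$ with $(x+\delta,y')\ne(x,y)$ satisfies
$$\mathrm{rk}(M_xy+s_x+e_2-M_{x+\delta}y'-s_{x+\delta})\le t.$$
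Then $P_E(C;e)\le q^{-m_1k}\sum_xp_x$.

If $\delta=0$, then $p_x$ indicates whether $M_x^{-1}e_2$ causes a decoder error in $C_2$. This matrix is uniform among those with the row space of $e_2$, so $\mathbb Ep_x<p$ by (4). If $\delta\ne0$, then $s_x-s_{x+\delta}$ is uniform. Hence $\mathbb Ep_x$ is the fraction of $m_2\times n$ matrices within distance $t$ of $C_2$, which is less than $p$ by (2).

The graph joining $x$ to $x+\delta$ has maximum degree at most two. We can thus split $C_1$ into three classes, within each of which the $p_x$ are independent. Since $0\le p_x\le1$, we have $\mathbb E\exp(p_x)\le1+2p\le\exp(2p)$. By Markov's inequality, the sum of the $p_x$ over a class $\mathcal S$ exceeds $2p|\mathcal S|+\lambda$ with probability at most $\exp(-\lambda)$. As $3q^{mn}\exp(-\lambda)<1$, some choice of the $M_x$ and $s_x$ avoids all these events for all $e$. ∎

Taking $m_2=n$ gives the following.

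**Corollary 2.** If $m\ge2n$ and $(m-n)k\ge t^2+\log_q(mn\ln q+2)$, some MRD code in $\mathrm{GF}(q)^{m\times n}$ with minimum distance $d$ has $P_E^*(C)<27q^{-t^2}$.

Some condition of this kind is needed. Taking $e$ to be a difference of two codewords shows that $P_E^*(C)\ge q^{-mk}$.

## V. Numerical Examples

Let $q=2$, $n=256$, and $d=11$, so that $t=5$ and (10) applies. A linear MRD code with these parameters has $P_E^*=1$.

For $m=256$, the inverse of a Gabidulin code gives up less than $1.8$ bits and has $P_E^*<3.6\times10^{-7}$. By Lemma 1, a subcode of a linear MRD code must give up more than $21$ bits to do as well. For $m=512$, the inverse of a Gabidulin code over $\mathrm{GF}(4)$ gives up less than one bit and has $P_E^*<12\cdot2^{-1305}$. A subcode of a linear MRD code must then give up more than $1300$ bits, in addition to the $5120$ bits of redundancy of that code.

Three questions remain open. We do not know whether the constant $21$ can be reduced substantially. Corollary 2 does not cover exact MRD codes with $m<2n$. Finally, a uniform codeword of an inverse code can be sampled in fewer than $3.5$ trials on average, but we have not given an efficient way of indexing the codewords by messages.

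## References

[1] P. Delsarte, "Bilinear forms over a finite field, with applications to coding theory," *J. Combin. Theory Ser. A*, vol. 25, 1978.

[2] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.

[3] R. M. Roth, "Maximum-rank array codes and their application to crisscross error correction," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[4] R. J. McEliece and L. Swanson, "On the decoder error probability for Reed–Solomon codes," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[5] M. Gadouleau and Z. Yan, "Decoder error probability of MRD codes," arXiv:cs/0610148. Extended version in *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[6] M. Gadouleau and Z. Yan, "On the decoder error probability of rank metric codes and constant-dimension codes," arXiv:0812.2379.

[7] M. Karpovsky and A. Taubin, "New class of nonlinear systematic error detecting codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

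[8] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," in *Proc. EUROCRYPT*, 2008.

[9] Z. Wang, M. Karpovsky, and K. J. Kulikowski, "Design of memories with concurrent error detection and correction by nonlinear SEC-DED codes," *J. Electron. Test.*, vol. 26, 2010.

[10] H. Rabii and O. Keren, "A new class of security oriented error correcting robust codes," *Cryptogr. Commun.*, vol. 11, 2019.

[11] R. Kötter and F. R. Kschischang, "Coding for errors and erasures in random network coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] M. Erdélyi and Á. Tóth, "Matrix Kloosterman sums," arXiv:2109.00762.

[13] M. Shi, D. S. Krotov, and F. Özbudak, "Constructing MRD codes by switching," arXiv:2211.00298.
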